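# Minimum width for universal approximation using monotone networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with nonnegative weights and nondecreasing activation functions is monotone by construction. Such networks approximate every continuous monotone function if their width may grow, but how narrow they can be has not been determined. We find the minimum width for monotone functions from $[0,1]^{d_x}$ to $\mathbb R$. It is exactly $d_x+1$ for ReLU paired with its reflection, and exactly $d_x$ for Leaky-ReLU paired with its reflection. The values are the same for uniform and $L^p$ approximation. We also show that a smooth activation function gives universal monotone networks if and only if it is neither convex nor concave, in which case the minimum width is $d_x$ or $d_x+1$. For $d_y$ outputs, width $d_x+d_y-1$ suffices for Leaky-ReLU. This is optimal when $\min\{d_x,d_y\}\le2$, and for infinitely many $d_x$ for each $d_y$. No activation function allows a width below $d_x+\lfloor d_y/2\rfloor$.

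## 1 Introduction

A basic question about any constrained architecture is how much expressive power the constraint removes. Monotonicity is one of the oldest examples: a credit score should not fall when income rises. The standard way to guarantee this is to use nonnegative weights and nondecreasing activation functions (Archer and Wang, 1993). Early theory considered such networks at bounded depth, and showed that they approximate all continuous monotone functions as the width grows (Sill, 1997; Daniels and Velikova, 2010).

For unconstrained networks, the opposite regime of bounded width and growing depth is also well studied, and the *minimum width* for universal approximation is known exactly in several settings. These constructions rely on subtraction. They compute $\max\{a,b\}$ as $b+\mathrm{ReLU}(a-b)$, or they change coordinates and later change them back. Neither step is available to a monotone network, since a nonnegative matrix has a nonnegative inverse only if it is a scaled permutation. To our knowledge, the minimum width of monotone networks has not been determined for any activation function.

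**Table 1.** Bounds on the minimum width for maps from $[0,1]^{d_x}$ to $\mathbb R^{d_y}$. Networks with nonnegative weights are only required to approximate monotone maps.

| Reference | Weights | Norm | Activation | Bounds |
|---|---|---|---|---|
| Hanin and Sellke (2017) | free | uniform | ReLU | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Hwang (2025) | free | uniform | Leaky-ReLU | $w_{\min}\le\max\{2d_x+1,d_y\}$ |
| Cai (2023), Kim et al. (2024) | free | $L^p$ | Leaky-ReLU, ReLU | $w_{\min}=\max\{d_x,d_y,2\}$ |
| **Theorem 1** | $\ge0$ | both | ReLU†, hard tanh | $w_{\min}=d_x+1$ if $d_y=1$ |
| **Theorem 2** | $\ge0$ | both | Leaky-ReLU† | $w_{\min}=d_x$ if $d_y=1$ |
| **Theorem 3** | $\ge0$ | both | smooth‡ | $w_{\min}\le d_x+d_y$ |
| **Theorem 4** | $\ge0$ | both | any nondecreasing | $w_{\min}\ge d_x+\lfloor d_y/2\rfloor$ |
| **Theorems 2 and 4** | $\ge0$ | both | Leaky-ReLU† | $w_{\min}=d_x+d_y-1$ § |

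† Paired with its reflection. ‡ Nondecreasing, $C^3$, neither convex nor concave. § If $\min\{d_x,d_y\}\le2$ or $2^{d_y-2}$ divides $d_x-1$.

### 1.1 Related works

**Monotone networks.** Sill (1997) proves universality for networks with minimum and maximum gates, and Alavi et al. (2026) do so for a related architecture. Daniels and Velikova (2010) show that $d_x$ hidden layers of sigmoid units suffice. Mikulincer and Reichman (2022) obtain constant depth with threshold units. A convex activation function such as ReLU yields only convex networks, so Runje and Shankaranarayana (2023) combine it with its reflection. Sartor et al. (2025) prove universality for activation functions that saturate on alternating sides. None of these works identifies the least width that suffices.

**Minimum width without constraints.** Lu et al. (2017) and Hanin and Sellke (2017) prove universality of narrow ReLU networks, and Kidger and Lyons (2020) treat general activation functions. Exact values for $L^p$ approximation are due to Park et al. (2021), Cai (2023) and Kim et al. (2024). Uniform approximation can need more width for topological reasons (Johnson, 2019; Kim et al., 2024; Hwang, 2025), and Chu and Weinkove (2026) connect this problem to immersions of real projective space. The upper bounds in these works use negative weights, and the lower bounds allow targets that are not monotone.

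### 1.2 Summary of results

- Theorems 1 and 2 give the exact minimum width for scalar outputs. It is $d_x+1$ for ReLU and $d_x$ for Leaky-ReLU, each paired with its reflection.
- Theorem 3 characterizes the smooth activation functions that give universal monotone networks, with no saturation assumption. For scalar outputs, it determines their minimum width up to one neuron.
- Theorem 4 gives lower bounds for several outputs, valid for all nondecreasing activation functions. They show that the sign constraint costs width even when the target is monotone.
- Lemma 5 shows that, for monotone networks, uniform and $L^p$ approximation need the same width.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 proves the upper bounds for ReLU and Leaky-ReLU, and Section 5 proves the lower bounds. Section 6 concludes. The remaining proofs are in the appendices.

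## 2 Problem setup and notation

We write $[n]=\{1,\dots,n\}$, $e_k$ for the $k$-th basis vector, and $\mathbf 1$ for the all-ones vector. For vectors, $u\le v$ means $u_i\le v_i$ for all $i$. A map $f$ is *monotone* if $u\le v$ implies $f(u)\le f(v)$.

Let $\Sigma$ be a set of nondecreasing functions from $\mathbb R$ to $\mathbb R$. A *monotone $\Sigma$ network* is a map

$$f=t_L\circ\phi_{L-1}\circ\cdots\circ\phi_1\circ t_1,\qquad L\ge2,$$

where $t_\ell(x)=W_\ell x+b_\ell$, every entry of $W_\ell$ is nonnegative, and $\phi_\ell$ applies a member of $\Sigma$ to each coordinate. Biases are arbitrary, and different neurons may use different members of $\Sigma$. The *width* is the largest dimension of a hidden layer.

Let $\mathcal M(d_x,d_y)$ be the set of continuous monotone maps from $[0,1]^{d_x}$ to $\mathbb R^{d_y}$. We define $w_{\min}$ as the least $w$ such that monotone $\Sigma$ networks of width at most $w$ approximate every member of $\mathcal M(d_x,d_y)$ uniformly, to any accuracy. If there is no such $w$, then $w_{\min}=\infty$. Rescaling the input shows that any other cube gives the same value. Fixing inputs and discarding outputs shows that $w_{\min}$ is nondecreasing in $d_x$ and $d_y$.

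We use two elementary facts.

**(F1)** A monotone function $y$ on a finite set $\mathcal G\subset\mathbb R^{d_x}$ has a continuous monotone extension. For large $K$, one such extension is

$$x\mapsto\max_{z\in\mathcal G}\Big(y(z)-K\sum_i\max\{z_i-x_i,0\}\Big).$$

**(F2)** Let $f^*\in\mathcal M(d_x,d_y)$ have modulus of continuity $\omega$ in the $\ell_\infty$ norms. If a monotone map $f$ is within $\varepsilon$ of $f^*$ on $\{0,\frac1N,\dots,1\}^{d_x}$, then $\|f-f^*\|_\infty\le\varepsilon+\omega(1/N)$. Indeed, $f(x)$ lies between the values of $f$ at the lowest and highest corners of a grid cell containing $x$.

## 3 Main results

**Scalar outputs.** The *reflection* of $\sigma$ is $t\mapsto-\sigma(-t)$. A *clip* is a function $t\mapsto\min\{\max\{t,\alpha\},\beta\}$ with $-\infty\le\alpha<\beta\le\infty$.

**Theorem 1.** *Let $\Sigma$ be a set of clips that contains one with finite $\alpha$ and one with finite $\beta$. Then $w_{\min}\le d_x+d_y$. If $d_y=1$, then $w_{\min}=d_x+1$.*

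This covers ReLU with its reflection, hard tanh alone, and ReLU6 alone.

One neuron can be saved if the corners of the activation functions are not flat on either side. We call $\Sigma$ *leaky* if its members are continuous and there are $\sigma,\tau\in\Sigma$ and points $z,z'$ with finite one-sided derivatives

$$0<\sigma'_-(z)<\sigma'_+(z),\qquad 0<\tau'_+(z')<\tau'_-(z').$$

Leaky-ReLU with its reflection is leaky, for any fixed slope in $(0,1)$. So is any single strictly increasing piecewise linear function that is neither convex nor concave.

**Theorem 2.** *If $\Sigma$ is leaky, then $w_{\min}\le d_x+d_y-1$. If $d_y=1$, then $w_{\min}=d_x$.*

At width $d_x$, no neuron is free to accumulate the output. Our construction instead turns one input coordinate into the output by sorting.

**Smooth activation functions.** Nonnegative combinations and nondecreasing convex functions preserve convexity, and likewise for concavity. For smooth activation functions, this is the only obstruction to universality.

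**Theorem 3.** *Let $\Sigma=\{\sigma\}$, where $\sigma$ is nondecreasing and $C^3$. If $\sigma$ is convex or concave, then $w_{\min}=\infty$. Otherwise $\max\{d_x,d_y\}\le w_{\min}\le d_x+d_y$. The last two bounds also hold for ELU or Softplus paired with its reflection.*

For scalar outputs, both possible values occur with the same activation function. Appendix C shows that the sigmoid has $w_{\min}=2$ for both $d_x=1$ and $d_x=2$.

**Several outputs.** The following bounds allow every neuron to have its own activation function, which need not be continuous.

**Theorem 4.** *For every $\Sigma$, the following hold.*

1. *$w_{\min}\ge\max\{d_x+\lfloor d_y/2\rfloor,\ d_y\}$.*
2. *If $d_x,d_y\ge2$, then $w_{\min}\ge d_y+1$.*
3. *If $d_x,d_y\ge2$ and $2^{d_y-2}$ divides $d_x-1$, then $w_{\min}\ge d_x+d_y-1$.*

Hence the bound $d_x+d_y-1$ in Theorem 2 is exact when $\min\{d_x,d_y\}\le2$ and in case 3. It is always within a factor $3/2$ of the minimum.

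Theorem 4 also measures the cost of the sign constraint. Unconstrained ReLU networks of width $d\ge2$ approximate every continuous map from $[0,1]^d$ to $\mathbb R^d$ in $L^p$ (Kim et al., 2024), whereas monotone networks need width $\lfloor3d/2\rfloor$ for the monotone maps alone. If $d_y\ge2d_x+1\ge5$, unconstrained Leaky-ReLU networks of width $d_y$ suffice even for uniform approximation (Hwang, 2025), and monotone networks of that width do not.

**$L^p$ approximation.** All of these results hold unchanged in $L^p$, by the next lemma. Its proof is in Appendix A.

**Lemma 5.** *For every $\Sigma$, $w$ and $p\in[1,\infty)$, monotone $\Sigma$ networks of width at most $w$ approximate all of $\mathcal M(d_x,d_y)$ in $L^p$ if and only if they do so uniformly.*

## 4 Upper bounds on minimum width

### 4.1 Interpolation by sorting

We first let every neuron use its own continuous nondecreasing piecewise linear function. Call this set of activation functions $\Sigma_{\rm PL}$.

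**Lemma 6.** *Let $\mathcal G\subset\mathbb R^{d_x}$ be finite and let $y:\mathcal G\to\mathbb R^{d_y}$ be monotone. Some monotone $\Sigma_{\rm PL}$ network of width $d_x+d_y-1$ equals $y$ on $\mathcal G$.*

We regard each neuron as a linear order on $\mathcal G$. One layer can exchange two consecutive points in one of these orders, provided that another neuron already ranks them the other way. This is enough to run bubble sort.

*Proof.* Choose a positive vector $a$ such that $x\mapsto a^\top x$ is injective on $\mathcal G$. For $j\in[d_y]$, let $\prec_j$ be the linear order on $\mathcal G$ that compares $y_j$ first and breaks ties by $a^\top x$. Then $u\le v$ implies $u\preceq_jv$.

We maintain a map $h:\mathcal G\to\mathbb R^{d_x+d_y-1}$, each coordinate of which is injective. The first affine map sets $h_i(x)=x_i+\eta a^\top x$ for $i\le d_x$, and $h_i=h_{d_x}$ for $i>d_x$. For small $\eta>0$, these coordinates are injective, and $u_i>v_i$ implies $h_i(u)>h_i(v)$ for $i\le d_x$. So the following holds for every $j$, as long as the first $d_x$ coordinates are unchanged:

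$$h(u)\le h(v)\quad\Longrightarrow\quad u\preceq_jv.\tag{1}$$

Fix $j$ and a coordinate $k$, and assume (1) for this $j$. We claim that further layers can make $h_k$ increasing along $\prec_j$ without changing the other coordinates.

If $h_k$ is not yet increasing, there are points $u,v$ that are consecutive in the order of $h_k$, with $h_k(u)<h_k(v)$ and $v\prec_ju$. By (1), some coordinate $i\ne k$ has $h_i(u)>h_i(v)$. Choose $g\in\Sigma_{\rm PL}$ that is constant on $[h_k(u),h_k(v)]$ and has slope one elsewhere. Replace $h_k$ by

$$g(h_k)+\eta' h_i .$$

This takes one hidden layer, in which the other neurons use the identity, followed by a nonnegative matrix. For small $\eta'>0$, the new coordinate is injective, and its order differs from the old one only by the exchange of $u$ and $v$. The only inequality between values of $h$ that can be new is $h(v)\le h(u)$, so (1) still holds for $j$. The number of pairs on which $h_k$ and $\prec_j$ disagree falls by one. Repeating this step proves the claim.

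Now sort coordinate $d_x+j$ along $\prec_j$ for $j=1,\dots,d_y-1$. This leaves the first $d_x$ coordinates unchanged. Then sort coordinate $d_x$ along $\prec_{d_y}$. Each $y_j$ is now a nondecreasing function of its own coordinate, and one more layer outputs $y$. ∎

By (F2), Lemma 6 gives $w_{\min}\le d_x+d_y-1$ for $\Sigma_{\rm PL}$.

### 4.2 Leaky activation functions (upper bound in Theorem 2)

Suppose that the members of $\Sigma$ are continuous, and that some $\sigma\in\Sigma$ has a finite positive right derivative at some point $z$. Let $\mathcal C(\Sigma)$ be the set of functions on compact intervals that are uniform limits of monotone $\Sigma$ networks of width one. It is closed under composition and uniform limits. We say that a function on $\mathbb R$ is in $\mathcal C(\Sigma)$ if all its restrictions to compact intervals are.

We use a standard substitution argument (Kidger and Lyons, 2020; Kim et al., 2024), which respects the signs of the weights.

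**Lemma 7.** *If $\Sigma'\subset\mathcal C(\Sigma)$, then on compact sets every monotone $\Sigma'$ network is a uniform limit of monotone $\Sigma$ networks of the same width.*

*Proof.* On $[a,b]$, the one-neuron networks

$$t\mapsto a+\frac{\sigma(z+\eta(t-a))-\sigma(z)}{\eta\,\sigma'_+(z)}$$

converge uniformly to the identity as $\eta\downarrow0$. Replace each activation function by a width-one network that approximates it on a neighborhood of its range of inputs. Append approximate identities so that the replacements within a layer have equal depth. Consecutive affine maps merge into one with nonnegative weights. By uniform continuity, the total error tends to zero with the errors of the replacements. ∎

Let $\Sigma$ be leaky. It remains to show that $\mathcal C(\Sigma)$ contains every continuous nondecreasing function; Duan et al. (2022) prove the corresponding fact for unconstrained Leaky-ReLU networks.

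As $\eta\downarrow0$, the functions $(\sigma(z+\eta t)-\sigma(z))/\eta$ converge locally uniformly to a piecewise linear function with slopes $\sigma'_-(z)$ and $\sigma'_+(z)$. The same holds for $\tau$ at $z'$. So there are $r>1$ and $s\in(0,1)$ such that, by composing with members of $\mathcal C(\Sigma)$, we can multiply the slope of an increasing function by $r$ or by $s$ to the right of any chosen point.

We can now interpolate any strictly increasing finite data from left to right. At each node, raise the slope above that of the next chord. Then lower it below the slope of that chord, at the point that makes the graph pass through the next node. These interpolants approximate every continuous nondecreasing function. Lemmas 6 and 7 give $w_{\min}\le d_x+d_y-1$.

### 4.3 Clips (upper bound in Theorem 1)

For $\Sigma$ as in Theorem 1, rescaling and composing its members shows that $\mathcal C(\Sigma)$ contains all clips, including the identity. By Lemma 7, we may use all of them. One spare neuron then simulates any $g\in\Sigma_{\rm PL}$.

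Let the input $t$ lie in $[a_0,a_n]$, and let $g$ have slope $c_j\ge0$ on $[a_{j-1},a_j]$. Start with $p=t$ and $q=g(a_0)$. For $j=1,\dots,n$, apply the layer

$$(p,q)\leftarrow\Big(\max\{p,a_j\},\ \min\{q+c_j(p-a_{j-1}),\ g(a_j)\}\Big).$$

Its weights are nonnegative. By induction, $p=\max\{t,a_j\}$ and $q=g(\min\{t,a_j\})$ after step $j$. At the end $q=g(t)$, and the neuron holding $p$ becomes the spare one.

Apply this to the neurons of a $\Sigma_{\rm PL}$ network one at a time, carrying the other values by the identity. Lemma 6 then gives $w_{\min}\le d_x+d_y$.

## 5 Lower bounds on minimum width

We first record that $w_{\min}\ge\max\{d_x,d_y\}$ for every $\Sigma$, by the usual rank arguments (Cai, 2023).

- If the width is below $d_x$, then $W_1z=0$ for some $z$ with $\|z\|_2=1/2$. The network takes the same value at $\frac12\mathbf 1$ and $\frac12\mathbf 1\pm z$, so its distance from the monotone function $\|x\|_2^2$ is at least $1/8$.
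- If the width is below $d_y$, the image lies in an affine hyperplane. Such maps cannot approximate $(x_1,x_1^2,\dots,x_1^{d_y})$, whose image contains $d_y+1$ affinely independent points.

This completes the proof of Theorem 2.

### 5.1 Clips need an extra neuron (lower bound in Theorem 1)

Write $d=d_x$. Like Hanin and Sellke (2017), we follow a region on which the network is still affine. Our target forces the first clip that touches this region to create an inequality that later layers cannot undo.

**The target.** Let $\mathcal Q=[\frac13,\frac23]^d$, $p^-=\frac13\mathbf 1$, $p^+=\frac23\mathbf 1$ and $\kappa=\frac1{6d}$. For $k\in[d]$, put $c_k=p^-+(2k-1)\kappa\mathbf 1$ and

$$u_k=c_k+\tfrac\kappa2e_k,\qquad v_k=c_k+\kappa(\mathbf 1-e_k),\qquad q_k^-=p^+-\tfrac23e_k,\qquad q_k^+=p^-+\tfrac23e_k .$$

The points $u_k,v_k$ lie in $\mathcal Q$. Assign the values

$$q_k^-\mapsto0,\quad p^-\mapsto1,\quad v_k\mapsto2k,\quad u_k\mapsto2k+1,\quad p^+\mapsto2d+2,\quad q_k^+\mapsto2d+3 .$$

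Each point exceeds every point of smaller value in some coordinate. So the assignment is monotone, and by (F1) it extends to some $f^*\in\mathcal M(d,1)$. Suppose that a monotone network $f$ of clips, of width at most $d$, satisfies $\|f-f^*\|_\infty<1/4$.

**The first layer that is active on $\mathcal Q$.** Let $\ell$ be the first index for which $\phi_\ell$ changes its input at some $x\in\mathcal Q$, and put $\ell=L$ if there is none. Let $h=t_\ell\circ\phi_{\ell-1}\circ\cdots\circ t_1$ and $A=W_\ell\cdots W_1$. On $\mathcal Q$, the map $h$ is affine with matrix $A$. Since clips are nondecreasing and $1$-Lipschitz, induction over the layers gives

$$0\le h(x')-h(x)\le A(x'-x)\qquad\text{whenever }x\le x'.\tag{2}$$

The rest of the network is monotone and $f(u_k)>f(v_k)$. Hence $A(u_k-v_k)$ has a positive coordinate. In other words, some row $a$ of $A$ has $a_k>2\sum_{i\ne k}a_i$. Different values of $k$ need different rows, so $A$ has exactly $d$ rows. After renumbering them,

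$$A_{ii}>2A_{ik}\qquad\text{for all }i\ne k.\tag{3}$$

If $d\ge2$, this shows that $\ell<L$, because the output layer has one row. If $d=1$, we also have $\ell<L$: the values $1,2,4$ at $\frac13,\frac12,\frac23$ cannot be matched by an affine function with error below $1/4$.

**The contradiction.** Let the clip of neuron $k$, with thresholds $\alpha<\beta$, change its input somewhere on $\mathcal Q$. Then $h_k(p^-)<\alpha$ or $h_k(p^+)>\beta$.

In the first case, neuron $k$ outputs its least possible value at $p^-$. For $i\ne k$, (2) and (3) give

$$h_i(q_k^-)\ge h_i(p^+)-\tfrac23A_{ik}\ge h_i(p^+)-\tfrac13A_{ii}\ge h_i(p^-).$$

So $\phi_\ell(h(p^-))\le\phi_\ell(h(q_k^-))$, and therefore $f(p^-)\le f(q_k^-)$.

In the second case, neuron $k$ outputs its greatest possible value at $p^+$. For $i\ne k$,

$$h_i(q_k^+)\le h_i(p^-)+\tfrac23A_{ik}\le h_i(p^+),$$

and therefore $f(q_k^+)\le f(p^+)$.

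Both conclusions contradict $\|f-f^*\|_\infty<1/4$. This completes the proof of Theorem 1.

### 5.2 An obstruction from the order (Theorem 4, part 2)

It suffices to take $d_x=2$. Write $m=d_y\ge2$. We construct pairs of points that conflict, in the sense that no monotone function increases across both pairs. Such conflicts are the shortest alternating cycles of poset dimension theory (Trotter, 1992). We arrange them as in a frozen graph coloring (Cereceda et al., 2008): each pair assigned to one output conflicts with a pair of every other output.

**The target.** Let $M=m+1$ and $R(x_1,x_2)=(x_2,-x_1)$. For $j\in[m]$ and $\alpha\in\mathbb Z/4\mathbb Z$, define the segment

$$s_{\alpha,j}=R^\alpha\big([-M,\ j-\tfrac12]\times\{j\}\big).$$

Let $p\le q$ be its endpoints, and let $e\in\{e_1,e_2\}$ be perpendicular to it. With $\delta=1/8$, put $u_{\alpha,j}=p+\delta e$ and $v_{\alpha,j}=q-\delta e$.

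If $i<j$, then $s_{\alpha,j}$ and $s_{\alpha+1,i}$ cross at $R^\alpha(i,j)$, which is at distance at least $1/2$ from their endpoints. It follows that

$$u_{\alpha,j}\le v_{\alpha+1,i}\quad\text{and}\quad u_{\alpha+1,i}\le v_{\alpha,j}\qquad(i<j).\tag{4}$$

For fixed $j$, the eight points are as follows.

| $\alpha$ | $v_{\alpha,j}$ | $u_{\alpha,j}$ |
|---|---|---|
| $3$ | $(-j-\delta,\ j-\frac12)$ | $(-j+\delta,\ -M)$ |
| $2$ | $(M,\ -j-\delta)$ | $(-j+\frac12,\ -j+\delta)$ |
| $0$ | $(j-\frac12,\ j-\delta)$ | $(-M,\ j+\delta)$ |
| $1$ | $(j-\delta,\ M)$ | $(j+\delta,\ -j+\frac12)$ |

Read row by row, each point exceeds every earlier point in some coordinate. By (F1), some continuous monotone $f_j^*$ takes the values $1,\dots,8$ at these points, in this order. Our target is $f^*=(f_1^*,\dots,f_m^*)$ on $[-M,M]^2$.

**A property that passes backward through the layers.** Call a map $h$ *aligned* if, for each $j\in[m]$, it has a coordinate $h_k$ with $h_k(u_{\alpha,j})>h_k(v_{\alpha,j})$ for all four $\alpha$.

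**Lemma 8.** *Let $h$ be monotone with at most $m$ coordinates, and let $W$ be nonnegative. If $Wh+b$ is aligned, then $h$ is aligned.*

*Proof.* Put $z_{\alpha,j}=h(u_{\alpha,j})-h(v_{\alpha,j})$ and $\zeta_j=\sum_\alpha z_{\alpha,j}$. By (4), for all $i\ne j$,

$$z_{\alpha,j}\le-z_{\alpha\pm1,i},\qquad\text{and hence}\qquad\zeta_j\le-\zeta_i,\tag{5}$$

where the sign is $+$ if $i<j$ and $-$ otherwise.

For each $j$, some row $a^j$ of $W$ has $\langle a^j,z_{\alpha,j}\rangle>0$ for all $\alpha$. So each $\zeta_j$ has a positive coordinate. By (5), no coordinate is positive for two values of $j$. Thus $h$ has exactly $m$ coordinates, and we may number them so that $S_j=(\zeta_j)_j>0$. Then

$$0<\langle a^j,\zeta_j\rangle\le a^j_jS_j-\sum_{i\ne j}a^j_iS_i.\tag{6}$$

Let $\theta$ be the maximum of $-(z_{\alpha,j})_j/S_j$ over all $\alpha$ and $j$, and fix a pair $(\alpha,j)$ attaining it. By (5), $(z_{\alpha,j})_i\le\theta S_i$ for $i\ne j$. Therefore

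$$0<\langle a^j,z_{\alpha,j}\rangle\le-\theta\Big(a^j_jS_j-\sum_{i\ne j}a^j_iS_i\Big).$$

With (6), this gives $\theta<0$. So $(z_{\alpha,j})_j>0$ for all $\alpha$ and $j$. ∎

Suppose that a monotone network of width at most $m$ has error below $1/2$. Then it is aligned. If $\phi\circ h$ is aligned for a coordinatewise nondecreasing $\phi$, then so is $h$. Using this and Lemma 8 in turn, we find that the identity map of $\mathbb R^2$ is aligned.

This is false. The vector $u_{\alpha,j}-v_{\alpha,j}$ has a negative first coordinate for horizontal segments, and a negative second coordinate for vertical ones. This proves part 2.

### 5.3 An obstruction from topology (Theorem 4, parts 1 and 3)

Here we follow the method of Johnson (2019) and Kim et al. (2024): perturb the network to an injective map, and choose a target that obstructs injectivity. We claim no novelty for this method. What we need in addition is a target that is monotone.

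**Lemma 9.** *Let $d_x=a+b+1$ and $d_y=b+q+1$, where $a,q\ge1$ and $b\ge0$. Suppose that there are symmetric matrices $S_1,\dots,S_q$ of size $a+b$ such that $S_1\xi,\dots,S_q\xi$ are linearly independent for every nonzero $\xi\in\mathbb R^a\times\{0\}^b$. Then $w_{\min}\ge d_x+q$ for every $\Sigma$.*

*Proof.* Use the linear coordinates $z=(x_1,\dots,x_{a+b})$ and $s=\sum_ix_i$ on $\mathbb R^{d_x}$, and define

$$\gamma(x)=\big(z_{a+1},\dots,z_{a+b},\ z^\top S_1z,\dots,z^\top S_qz,\ s\big).$$

Take a unit vector $\xi\in\mathbb R^a$ and $\eta=(\eta',\eta'',\eta_0)\in\mathbb R^b\times\mathbb R^q\times\mathbb R$. Put $c=\sum_j\eta''_jS_j(\xi,0)$, and let $x(\xi,\eta)$ be the point with $z=c+(\xi,\eta')$ and $s=\eta_0$. Negating $(\xi,\eta)$ leaves $c$ unchanged, so $x(\xi,\eta)\ne x(-\xi,-\eta)$. Expanding the quadratic forms gives

$$\big\langle\gamma(x(\xi,\eta))-\gamma(x(-\xi,-\eta)),\ \eta\big\rangle=2\|\eta'\|_2^2+2\eta_0^2+4\|c\|_2^2+O(\|\eta\|_2^3).\tag{7}$$

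By linear independence and compactness, $\|c\|_2$ is at least a fixed positive multiple of $\|\eta''\|_2$. So we can fix $r>0$ such that (7) is positive whenever $\|\eta\|_2=r$.

Fix a cube containing all $x(\xi,\eta)$ with $\|\eta\|_2\le r$. Let $T$ be the invertible linear map of $\mathbb R^{d_y}$ that adds $K$ times the last coordinate to each other coordinate. For large $K$, all partial derivatives of $f^*=T\gamma$ are positive on the cube. Hence $f^*$ is monotone.

Let $w=d_x+q-1=a+d_y-1$, which is at least $\max\{d_x,d_y\}$. Suppose that monotone networks of width at most $w$ approximate $f^*$. We modify such a network in three steps.

1. Replace each activation function by a continuous nondecreasing one that agrees with it on the inputs it receives from a fine grid. By (F2), the error stays small.
2. Pad every layer, including the output, to dimension $w$.
3. Add a small positive multiple of the identity to each activation function, and perturb each matrix slightly so that it is injective.

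We obtain a continuous injection of the cube into $\mathbb R^w$ whose first $d_y$ coordinates are as close to $f^*$ as we wish. Applying $T^{-1}$ to those coordinates gives a continuous injection $H$ whose first $d_y$ coordinates are close to $\gamma$.

For $\|\xi\|_2=1$ and $\|\eta\|_2\le r$, put

$$\Phi(\xi,\eta)=H(x(\xi,\eta))-H(x(-\xi,-\eta)).$$

This map is odd and never zero. If the approximation is close enough, then $\langle\Phi(\xi,\eta),(\eta,0)\rangle>0$ whenever $\|\eta\|_2=r$. For such $\eta$ and $t\in[0,1]$, extend it by

$$\Phi(t\xi,\eta)=t\,\Phi(\xi,\eta)+(1-t)(\eta,0).$$

The extension is nonzero, since its inner product with $(\eta,0)$ is positive. Now $\Phi$ is continuous, odd and nowhere zero on the boundary of a product of balls in $\mathbb R^{a+d_y}=\mathbb R^{w+1}$. Radial projection identifies this boundary with $S^w$. This contradicts the Borsuk–Ulam theorem, which states that every continuous odd map from $S^w$ to $\mathbb R^w$ has a zero. ∎

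**Part 1.** Let $q=\lfloor d_y/2\rfloor$. If $q=0$ or $q\ge d_x$, the rank bounds suffice. Otherwise discard an output if necessary, so that $d_y=2q$, and take $a=d_x-q$ and $b=q-1$.

Index coordinates from $0$. Let $S_j$ have entry $1$ at $(k,l)$ if $k+l=a+j-2$, and $0$ elsewhere. If the first nonzero entry of $\xi$ has index $l\le a-1$, then the last nonzero entry of $S_j\xi$ has index $a+j-2-l$. These indices are distinct for $j\in[q]$, so Lemma 9 applies.

**Part 3.** Take $a=d_x-1$, $b=0$ and $q=d_y-1$. We use the classical construction of $q$ anticommuting symmetric involutions of size $2^{q-1}$. Start from $(1)$, and pass from a family $(S_j)$ to the family

$$\begin{pmatrix}S_j&0\\0&-S_j\end{pmatrix}\ \text{ for all }j,\qquad\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Block diagonal copies give such matrices of size $a$. They satisfy $(\sum_j\lambda_jS_j)^2=\|\lambda\|_2^2I$, so Lemma 9 applies. This completes the proof of Theorem 4.

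## 6 Conclusion

For scalar monotone functions, the minimum width is $d_x+1$ for ReLU and $d_x$ for Leaky-ReLU, each paired with its reflection, in both the uniform and $L^p$ norms. With several outputs, nonnegative weights can require substantially more width than unconstrained ones.

Two questions are left open. For the sigmoid with $d_x\ge3$ and one output, we have not decided between $d_x$ and $d_x+1$. For Leaky-ReLU with $d_x,d_y\ge3$, we have proved that $d_x+d_y-1$ is exact only when $2^{d_y-2}$ divides $d_x-1$.

## A Proof of Lemma 5

Uniform approximation implies $L^p$ approximation. For the converse, let $f^*\in\mathcal M(d_x,d_y)$. Define $g(x)=f^*(\pi(3x-\mathbf 1))$, where $\pi$ clips each coordinate to $[0,1]$. Then $g\in\mathcal M(d_x,d_y)$. Let $\omega$ be its modulus of continuity, and let $f$ be a monotone network.

For $x\in[\frac13,\frac23]^{d_x}$ and $0<\eta\le\frac13$, the value $f_j(x)$ lies between the averages of $f_j$ over $x-[0,\eta]^{d_x}$ and $x+[0,\eta]^{d_x}$. By Hölder's inequality,

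$$|f_j(x)-g_j(x)|\le\omega(\eta)+\eta^{-d_x/p}\|f_j-g_j\|_p .$$

Choose $\eta$ small, and then $f$ close to $g$ in $L^p$. The map $x\mapsto f((x+\mathbf 1)/3)$ is a monotone network of the same width, and it is uniformly close to $f^*$. ∎

## B Proof of Theorem 3

If $\sigma$ is convex, then every output of every monotone network is convex, and so is every uniform limit. The concave case is the same. The lower bound $\max\{d_x,d_y\}$ was proved in Section 5.

For the upper bound, by Theorem 1 and Lemma 7, it suffices to show that $\mathcal C=\mathcal C(\Sigma)$ contains ReLU and its reflection. For ELU and Softplus, this follows because $\sigma(\lambda t)/\lambda$ converges uniformly to $\mathrm{ReLU}(t)$ as $\lambda\to\infty$. So let $\sigma$ be $C^3$ and neither convex nor concave.

We use the convergence of Euler's method in the following form. Let $v$ be a polynomial. Suppose that on each compact interval, $\mathcal C$ contains maps $t+\tau v(t)+o(\tau)$ as $\tau\downarrow0$, with a uniform remainder. Their $\lfloor s/\tau\rfloor$-fold iterates converge to the time-$s$ flow of $v$. Hence, for $s\ge0$, this flow is in $\mathcal C$ on every compact interval on which it exists.

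**Step 1: fractional linear maps.** If $\sigma'(z)>0$, then $\mathcal C$ contains

$$g_\eta(t)=\frac{\sigma(z+\eta t)-\sigma(z)}{\eta\,\sigma'(z)}=t+A\eta t^2+B\eta^2t^3+o(\eta^2),$$

where $A=\sigma''(z)/(2\sigma'(z))$ and $B=\sigma'''(z)/(6\sigma'(z))$.

The function $\sigma''$ takes both signs. Wherever $\sigma''\ne0$ we have $\sigma'>0$, because every zero of $\sigma'$ is a minimum. So we obtain the flows of both $t^2$ and $-t^2$. That is, for every real $c$,

$$\mu_c(t)=\frac t{1+ct}$$

is in $\mathcal C$ on compact intervals where $1+ct>0$. Since $\mu_1(t-1)=1-1/t$ and $\mu_{-1}(t+1)=-1-1/t$, the map $-1/t$ is in $\mathcal C$ on every compact interval that avoids $0$.

**Step 2: a cubic flow.** On $\{\sigma'>0\}$, put $\psi=(\sigma')^{-1/2}$. Differentiating gives $B-A^2=-\psi''(z)/(3\psi(z))$.

We claim that $\psi''>0$ somewhere. Otherwise $\psi$ is concave on a component $J$ of $\{\sigma'>0\}$. At a finite endpoint of $J$, it would tend to $+\infty$, which concavity forbids. Thus $J=\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $\sigma$ would be affine, a contradiction.

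Choose $z$ with $B-A^2<0$. Then

$$\mu_{A\eta}(g_\eta(t))=t+(B-A^2)\eta^2t^3+o(\eta^2).$$

So $\mathcal C$ contains the flow of $-t^3$, which consists of the maps $\nu_s(t)=t/\sqrt{1+s^2t^2}$. For $t>0$,

$$-1/\nu_s(-1/t)=\sqrt{t^2+s^2}.$$

By translating and taking a limit, $\sqrt{t^2+s^2}$ is in $\mathcal C$ on every interval $[0,M]$.

**Step 3: ReLU.** Fix $\alpha>0$ and put $s=\alpha/n$. For $j=0,\dots,n-1$, let

$$k_j(t)=js+\sqrt{(t-js)^2+s^2}\qquad(t\ge js).$$

Each $k_j$ is increasing and satisfies $k_j(t)\ge\max\{t,(j+1)s\}$. So $K_n=k_{n-1}\circ\cdots\circ k_0$ is in $\mathcal C$ on $[0,M]$. For $\delta>0$ and $t\ge\alpha+\delta$, each step adds at most $s^2/(2\delta)$. By monotonicity,

$$\max\{t,\alpha\}\le K_n(t)\le\max\{t,\alpha+\delta\}+\frac{\alpha^2}{2n\delta}\qquad(t\ge0).$$

Taking $\delta=n^{-1/2}$ shows that $K_n$ converges uniformly to $\max\{t,\alpha\}$. Since $\alpha$ and $M$ are arbitrary, translation gives ReLU on every compact interval.

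The construction used only increasing affine maps and the maps $\mu_c$ and $\nu_s$. This family is closed under reflection, so the reflection of ReLU is in $\mathcal C$ too. ∎

## C The sigmoid in low dimensions

**Proposition 10.** *For $\sigma(t)=1/(1+e^{-t})$, $d_y=1$ and $d_x\in\{1,2\}$, we have $w_{\min}=2$.*

*Proof.* Let $d_x=1$. Theorem 3 gives $w_{\min}\le2$. For the lower bound, we use the Schwarzian derivative $Sf=f'''/f'-\frac32(f''/f')^2$, as in Singer (1978). We have $S\sigma=-\frac12$ and $S(f\circ g)=(Sf\circ g)(g')^2+Sg$. So every nonconstant width-one network has $Sf<0$, which means that $(f')^{-1/2}$ is convex. Thus

$$f'(t_2)\ge\min\{f'(t_1),f'(t_3)\}\qquad\text{for }t_1<t_2<t_3 .$$

Take a target that increases by $1,0,1$ on the three thirds of $[0,1]$. By the mean value theorem, an error below $1/4$ would violate this inequality.

Let $d_x=2$. The rank bound gives $w_{\min}\ge2$. By (F2), it remains to approximate monotone data on a finite set $\mathcal G$ with width two. Define the order $\prec$ and the initial map $h=(h_1,h_2)$ as in Lemma 6.

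We maintain (1), together with an initial segment $\mathcal F$ of $\prec$ that comes first, in the same order, in both coordinates. Initially $\mathcal F$ is empty. Let $u$ be the next point of $\prec$, let $\{k,i\}=\{1,2\}$, and put $\mathcal T=\{v:h_k(v)\le h_k(u)\}$. By (1), every $v\in\mathcal T\setminus(\mathcal F\cup\{u\})$ has $h_i(v)>h_i(u)$.

Choose $\theta$ just above $h_k(u)$, and put $g(t)=e^B\sigma(M(t-\theta)-B)$. As $B\to\infty$, this tends to $e^{M(t-\theta)}$. Taking $M$ large and then $B$ large ensures two things:

- $g(h_k)\in(0,1)$ on $\mathcal T$;
- each value of $g(h_k)$ outside $\mathcal T$ exceeds all smaller values by more than $2$.

Now add to $g(h_k)$ the indicator of $\{h_i>h_i(u)\}$. The sum orders $\mathcal G$ as $h_k$ does, except that $u$ has moved to the position right after $\mathcal F$. This remains true if the indicator is replaced by $\sigma(K(h_i-\theta'))$, with $\theta'$ just above $h_i(u)$ and $K$ large. That same neuron serves as the new coordinate $i$, whose order is unchanged. So the move takes one layer of width two, and it preserves (1).

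Perform the move for $k=1$ and then for $k=2$, and add $u$ to $\mathcal F$. When $\mathcal F=\mathcal G$, the data are a nondecreasing function of $h_1$. The case $d_x=1$ finishes the construction. ∎
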